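\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Example}{Example}[section]
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Ic{\mathcal{I}}
\def\Lc{\mathcal{L}}
\def\Fc{\mathcal{F}}
\def\eps{\varepsilon}
\def\pf{\noindent{\bf Proof.} }
\def\ep{\hfill$\Box$\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent$\star$ \underline{#1}:}

\title{An anomalous turnpike for robust utility maximization\\
under convex portfolio constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the long-horizon limit of robust utility maximization from terminal wealth, with
an entropic penalty discounted at a constant rate $\delta>0$ and a convex constraint on the
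amounts invested. The coefficients are constant, or periodic functions of a factor that
carries untraded noise. The utility is finite at zero and regularly varying with index
$\gamma\in(0,1]$, and the constraint permits some profitable position of unlimited size.
We prove that asymptotically optimal strategies converge, and that their limit does not
depend on the weight of the penalty. It is governed by the exponent $g<\gamma$ that solves
$\rho(g)/\delta+g/\gamma=1$, where $\rho(g)$ is the classical growth rate of the utility
$x^g$. For a conic constraint, the limit is the long-run portfolio of an ambiguity-neutral
investor with utility $x^g$ instead of $x^\gamma$. For constant coefficients we give the
limit explicitly for non-conic constraints too, and we prove that the finite-horizon HJB
equation has a classical solution.
\end{abstract}

\noindent{\bf Key words:} Utility maximization, model uncertainty, relative entropy, convex
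constraints, portfolio turnpike, backward stochastic differential equations, HJB equation.

\medskip
\noindent{\bf MSC Classification (2020):} 91G10, 93E20, 60H30, 35K55.

\section{Introduction}

Merton's rule \cite{mer} tells an investor with utility $x^\gamma$ to hold $1/(1-\gamma)$
times the growth optimal portfolio. Turnpike theorems widen the scope of such rules: when the
horizon is distant, an investor whose utility behaves like $x^\gamma$ at infinity invests
almost like the power investor. We refer to Huberman and Ross \cite{hr}, Cox and Huang
\cite{ch} and Dybvig, Rogers and Back \cite{drb}, to Bian and Zheng \cite{bz} for conic
constraints, and to Guasoni et al.\ \cite{gkrx} and Robertson and Xing \cite{rx} for
incomplete factor models. These works take the model as known up to the horizon, which is
hardest to believe when the horizon is distant.

Following Anderson, Hansen and Sargent \cite{ahs}, doubt about the model leads to the problem
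\begin{equation}\label{pb}
\sup_H\ \inf_Q\ E_Q\big[e^{-\delta T}U(X_T)+\beta\,\mathcal R^\delta_{0,T}(Q)\big].
\end{equation}
Here $\mathcal R^\delta_{0,T}$ is the discounted entropy penalty, and $\beta=\infty$ means full
confidence. Skiadas \cite{sk} and Bordigoni, Matoussi and Schweizer \cite{bms} described the
inner problem by a quadratic backward stochastic differential equation (BSDE). The outer
problem was studied by Faidi, Matoussi and Mnif \cite{fmm} in complete markets, and by
Matoussi, Mezghani and Mnif \cite{mmm} when the amounts invested must stay in a convex set
$K$. These characterizations of the optimum are implicit. Even for power utility, \eqref{pb}
is not homothetic, which led Maenhout \cite{mae} to change the penalty. The long-run analysis
of Knispel \cite{kni} uses a set of priors, and so also keeps homotheticity.

The two examples of \cite{mmm} are our starting point. In the first, $U=\log$ and $\delta=0$.
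The authors observe that robustness acts as a modified risk parameter, and that the classical
strategy returns as $\beta\to\infty$. In the second, the constraint is rectangular, and they
leave open whether the degenerate HJB equation has a classical solution.

In this paper we find the modified risk parameter at long horizons, and we show that stability
in $\beta$ is not uniform in the horizon. Let $\delta>0$, and let $U$ be finite at zero and
regularly varying with index $\gamma\in(0,1]$. Let $\rho(g)$ be the optimal growth rate of
$E[X_T^g]$ under the recession cone of $K$, and assume that it is positive. In the markets of
Section 2, the turnpike is governed by the root $g\in(0,\gamma)$ of
\begin{equation}\label{root}
\frac{\rho(g)}{\delta}+\frac{g}{\gamma}=1 .
\end{equation}
The limit strategy is the same for every $\beta\in(0,\infty)$ (Theorem \ref{main}). For
instance, take a Black--Scholes market with Sharpe ratio $0.4$, $U(x)=\sqrt x$ and
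$\delta=0.02$. Merton's investor holds twice the growth optimal portfolio. With any doubt about
the model, however small, the long-horizon investor holds about $1.18$ times that portfolio.
For logarithmic and negative power utilities, with constant coefficients and a conic constraint,
we show that Merton's rule remains the turnpike. We also answer the question of \cite{mmm} on
the HJB equation (Theorem \ref{hjb} and Corollary \ref{dual}), for constant coefficients and
every closed convex $K$ containing $0$. Without ambiguity, smoothness was proved for cones by
Bian, Miao and Zheng \cite{bmz}, and for an infinite-horizon problem with constraints by
Zariphopoulou \cite{zar}.

Equation \eqref{root} has a simple explanation. Ambiguity matters only where the value is not
small. This happens beyond a front, located at wealth about $e^{\delta T/\gamma}$. Far below the
front the problem is the classical one, and a value proportional to $x^g$ must behave like
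$x^ge^{(\rho(g)-\delta)T}$. This expression is of order one at the front exactly when
\eqref{root} holds. A change of $\beta$ shifts the front but leaves its speed unchanged. The
selection of an exponent by a front is familiar from self-similarity of the second kind
\cite{bar}. We describe the limit through the problem of reaching a distant goal quickly,
which goes back to Orey, Pestien and Sudderth \cite{ops} and Browne \cite{bro}. We do not treat
consumption or random discount rates, and the turnpike theorem does not cover bounded $K$.

Section 2 sets up the model. Section 3 solves the finite-horizon problem for constant
coefficients. Section 4 constructs the front and computes its tail. Section 5 contains the
turnpike theorem and examples. Two technical proofs are in the Appendix.

\section{Problem formulation}

Let $W=(W^1,W^2)$ be a Brownian motion in $\R^d\times\R^m$, $m\ge0$, with its augmented
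filtration $(\Fc_t)$. The bond is constant. The risky assets $S$ and a factor $F$ on the torus
$\T=\R^m/\mathbb Z^m$ follow
\begin{align*}
\mathrm{diag}(S_t)^{-1}dS_t&=\sigma(F_t)\big(\theta(F_t)dt+dW^1_t\big),\\
dF_t&=\mu(F_t)dt+a_1(F_t)dW^1_t+a_2(F_t)dW^2_t,\qquad F_0=f .
\end{align*}
The case $m=0$ is that of constant coefficients. We assume throughout:

\smallskip\noindent
{\bf (H1)} The coefficients are smooth on $\T$, and $\sigma$ and $a_2$ are invertible.

\noindent
{\bf (H2)} $U:(0,\infty)\to\R$ is concave and strictly increasing. We put $U(0)=U(0+)\ge-\infty$.

\smallskip
Let $K\subset\R^d$ be closed and convex with $0\in K$. As $L\to\infty$, the sets $K/L$ decrease
to the recession cone $K_\infty$. A \emph{$D$-strategy} is a progressively measurable process $H$
with values in $D$ and locally square integrable paths, whose wealth
\[
X_t=x+\int_0^tH_u'\sigma(F_u)\big(\theta(F_u)du+dW^1_u\big)
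\]
is nonnegative. A \emph{strategy} is a $K$-strategy, and $\tau_L$ is the first time at which
$X=L$. Let $P^0$ have density $\mathcal E(-\int\theta'dW^1)_t$ on $\Fc_t$. Then $X$ is a
$P^0$-local martingale. By H\"older's inequality, for $p\in(0,1)$ and $B\in\Fc_t$,
\begin{equation}\label{hold}
P(B)\le C_{p,t}P^0(B)^p,\qquad P^0(B)\le C_{p,t}P(B)^p,\qquad P^0(\tau_L\le t)\le x/L .
\end{equation}

Fix constants $\beta\in(0,\infty)$ and $\delta\ge0$. Let $L^{\exp}$ be the space of random
variables with all exponential moments. For an $\Fc_T$-measurable $\zeta\in L^{\exp}$, put
\[
\Ic[\zeta]=\inf_QE_Q\Big[\zeta+\frac\beta2\int_0^Te^{-\delta t}|q_t|^2dt\Big].
\]
The infimum is over $Q\sim P$ with finite entropy and density $\mathcal E(\int q'dW)_T$. The
expected penalty equals the one in \eqref{pb}, and $\Ic[\zeta]$ does not change when $T$ is
increased. We use the following result of \cite{bms}, recalled in \cite[Section 2]{mmm}. The BSDE
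\begin{equation}\label{bsde}
dY_t=\Big(\delta Y_t+\frac{|Z_t|^2}{2\beta}\Big)dt+Z_t'dW_t,\qquad Y_T=\zeta,
\end{equation}
has a unique solution with $\sup_t|Y_t|\in L^{\exp}$. It satisfies $Y_0=\Ic[e^{-\delta T}\zeta]$,
and the worst model is given by $q=-Z/\beta$. By uniqueness, $Y_0=\Ic[e^{-\delta\tau}Y_\tau]$ for
every stopping time $\tau\le T$.

A strategy is \emph{admissible} for the horizon $T$ if $U(X_T)\in L^{\exp}$. We define
\[
V(T,x,f)=\sup_{H\text{ admissible}}\Ic\big[e^{-\delta T}U(X_T)\big],\qquad w=e^{\delta T}V,
\]
and we put $\varphi(y)=\beta(1-e^{-y/\beta})$ and $k=\beta\|\theta\|_\infty^2/2$.

\begin{Lemma}\label{basic}
Let $\tau\le T$ be a stopping time.\\
(i) $\Ic$ is monotone, concave and cash additive, and $\Ic[\lambda\zeta]\le\lambda\Ic[\zeta]$ for
$\lambda\ge1$. On a uniformly bounded family of $\Fc_T$-measurable variables, it is uniformly
continuous for convergence in probability.\\
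(ii) If $\zeta\in L^{\exp}$ is $\Fc_\tau$-measurable, then
$E[e^{-\delta\tau}\varphi(\zeta)]\le\Ic[e^{-\delta\tau}\zeta]\le E[e^{-\delta\tau}\zeta]$.\\
(iii) If $H$ is admissible and $U(X_\tau)$ is bounded, then
\[
\Ic[e^{-\delta T}U(X_T)]\le\Ic\Big[e^{-\delta T}U(X_\tau)+k\int_\tau^Te^{-\delta t}dt\Big].
\]
(iv) $w$ is concave and nondecreasing in $x$, and $U(x)\le w(T,x,f)\le U(x)+k\int_0^Te^{\delta t}dt$.
As $x\to0$, $w(T,x,f)\to U(0)$, uniformly in $f$ and in bounded $T$.
\end{Lemma}

\pf (i) The inequality follows from concavity and $\Ic[0]=0$. For uniformly bounded payoffs, the
infimum can be restricted to measures with bounded entropy, and their densities are uniformly
integrable.

(ii) Take $Q=P$ for the upper bound. If $Y$ solves \eqref{bsde} with $Y_\tau=\zeta$, the drift of
$e^{-\delta t}\varphi(Y_t)$ is $\delta e^{-\delta t}(Y\varphi'(Y)-\varphi(Y))\le0$. Hence
$E[e^{-\delta\tau}\varphi(\zeta)]\le\varphi(Y_0)\le Y_0$.

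(iii) Given $Q$, replace $q$ by $(-\theta,0)$ after $\tau$. The wealth is then a supermartingale
after $\tau$, and Jensen's inequality applies.

(iv) Admissibility is preserved by convex combinations and by adding cash, which gives concavity
and monotonicity. The bounds come from $H=0$ and from (iii) with $\tau=0$. They give the last
claim if $U(0)=-\infty$. Otherwise use $\Ic[\zeta]\le-\beta\log E[e^{-\zeta/\beta}]$. By
\eqref{hold}, $X_T\to0$ in probability as $x\to0$, uniformly in $H$. \ep

The dynamic programming principle takes the following form. It is proved in the Appendix.

\begin{Proposition}\label{dpp}
Let $H$ be a strategy and $\tau\le T$ a stopping time such that $X$ and $U(X)$ are bounded on
$[0,\tau]$. Then
\[
\Ic\big[e^{-\delta\tau}V(T-\tau,X_\tau,F_\tau)\big]\le V(T,x,f).
\]
If $H$ is admissible, the left side is at least $\Ic[e^{-\delta T}U(X_T)]$.
\end{Proposition}

\section{Optimal Strategy and HJB Equation}

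In this section $m=0$. We assume that $h'\sigma\theta>0$ for some $h\in K$, since otherwise
$H=0$ is optimal and $w=U$. For $A>0$, let
\[
\Phi(A)=\max_{h\in K}\Big\{h'\sigma\theta-\frac A2|\sigma'h|^2\Big\}>0,
\]
and let $\Pi(A)$ be the maximizer. The vector $\sigma'\Pi(A)$ is the projection of $\theta/A$ on
$\sigma'K$. Hence $\Pi$ is locally Lipschitz. The function
$A\Phi(A)=\max_{z\in A\sigma'K}\{z'\theta-|z|^2/2\}$ is nondecreasing, and
\begin{equation}\label{phi}
\Phi'=-\tfrac12|\sigma'\Pi|^2,\qquad A\Phi(A)\le\tfrac12|\theta|^2,\qquad
A\Phi(A)/|\theta|\le A|\sigma'\Pi(A)|\le|\theta| .
\end{equation}
We write $\eps(T)=e^{-\delta T}/\beta$.

\begin{Theorem}\label{hjb}
Assume {\bf(H1)}, {\bf(H2)}, $m=0$, and $h'\sigma\theta>0$ for some $h\in K$. Then
$w\in C^{1,2}((0,\infty)^2)$, $w_x>0$, and
\begin{equation}\label{eq}
w_T=w_x\Phi(A),\qquad A=A(T,x):=-\frac{w_{xx}}{w_x}+\eps(T)w_x .
\end{equation}
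The feedback $H_t=\Pi(A(T-t,X_t))$, stopped if $X$ reaches $0$, defines an admissible optimal
strategy. Its worst model satisfies $|q|\le|\theta|$.
\end{Theorem}

Equation \eqref{eq} degenerates when $-w_{xx}$ is large, and the equation of the conjugate of $w$
degenerates when $-w_{xx}$ is small. The Moreau envelope lies between the two, and its equation
is locally uniformly parabolic.

\medskip
\pf
\step{First step} The Appendix shows that $w$ is the increasing limit of continuous value
functions $w_n$, concave in $x$, of problems with bounded controls. Use dynamic programming for
$w_n$ on $[0,t]$, first with $H=0$, then with $q=-\theta$ and Jensen's inequality. In the limit,
\[
0\le w(T+t,x)-w(T,x)\le k\int_T^{T+t}e^{\delta u}du .
\]
So $w$ is continuous and $w_n\to w$ locally uniformly. Consider a jet $(a,p,s)$ for
$(w_T,w_x,w_{xx})$ with $p>0$ and $s<\eps p^2$. Near such a jet the maximizer $\Pi$ is bounded,
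so the bound on the controls is inactive for large $n$. By stability, $w$ satisfies the viscosity
inequalities of \eqref{eq} at all these jets.

Moreover $w(T,\cdot)$ is strictly increasing. Otherwise, by concavity, $w(T,x)\ge U(\infty)$ for
some $x$, and $U(\infty)$ is finite. But $w(T,x)\le\sup_HE[U(X_T)]<U(\infty)$, because
$P(X_T\le2x)$ is bounded below by \eqref{hold}.

\step{Second step} Let $M(T,z)=\max_{x\ge0}\{w(T,x)-(x-z)^2/2\}$. The maximizer is $x=z+M_z$. We
work in the open set $\mathcal O=\{T>0,\ z+M_z>0\}$, where $M_z>0$. The function $M$ is
nondecreasing and locally Lipschitz in $T$, and $-1\le M_{zz}\le0$. Hence it has a parabolic
second order Taylor expansion $(a,p,s)$ at almost every point. For $x>0$,
\[
w(T,x)=\min_z\{M(T,z)+(x-z)^2/2\},
\]
and the expression in braces is convex in $z$. If $s>-1$, it follows that $w$ has the expansion
$(a,p,s/(1+s))$ at $(T,z+p)$. If $s=-1$, then $(a,p,-B)$ is a superjet of $w$ for every $B$, which
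forces $a=0$. Thus, almost everywhere in $\mathcal O$,
\[
M_T=\mathcal G(T,M_z,M_{zz}),\qquad \mathcal G(T,p,s)=p\,\Phi(A),\quad A=\frac Bp+\eps(T)p,\quad B=\frac{-s}{1+s},
\]
with $\mathcal G(T,p,-1)=0$. By \eqref{phi} and $A\ge\eps p$, for $-1<s\le0$,
\[
\mathcal G_s=\frac{A^2|\sigma'\Pi(A)|^2}2\Big(\frac{1+B}{A}\Big)^2,\qquad
|\mathcal G_p|\le\frac{|\theta|^2}{\eps p},\qquad
0\le\mathcal G_T\le\frac{\delta|\theta|^2}{2\eps}.
\]
The ratio $(1+B)/A$ lies between $p$ and $1/(\eps p)$. So $\mathcal G_s$ lies between two positive
constants, uniformly in $s$ and locally uniformly in $(T,p)$.

\step{Third step} The quotients $D=(M(T+t,z)-M(T,z))/t$ are nonnegative and locally bounded.
They are strong solutions of equations $D_T=\alpha_2D_{zz}+\alpha_1D_z+\alpha_0$ with
$\alpha_0\ge0$. The functions $\alpha_2$, $1/\alpha_2$, $\alpha_1$, $\alpha_0$ are locally
bounded, uniformly in small $t$. The Krylov--Safonov estimate \cite[Chapter VII]{lie} shows that
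$M_T$ is locally H\"older continuous. So is $M_z$, by interpolation, and then $M_{zz}$, by the
equation.

The weak Harnack inequality for the quotients passes to $M_T$. If $M_T$ vanished at a point
$(T,z)\in\mathcal O$, it would therefore vanish on $\{T\}\times[z,\infty)$. We would have
$M_{zz}=-1$ on this half-line, which contradicts $M_z>0$. Hence $M_{zz}>-1$, the map
$z\mapsto z+M_z$ is a diffeomorphism onto $(0,\infty)$, and $w$ is a classical solution of
\eqref{eq} with H\"older continuous derivatives. Since $\Phi'$ is locally Lipschitz and negative,
the Schauder estimates apply to the difference quotients of $w$ in $x$. They show that $A(T,x)$
is locally Lipschitz in $x$.

\step{Fourth step} The feedback equation has a strong solution up to $T\wedge\tau_0$. This
solution is a nonnegative $P^0$-local martingale, so it does not explode and has finite quadratic
variation. By It\^o's formula and Lemma \ref{basic}(iv), $Y_t=V(T-t,X_t)$ solves \eqref{bsde} with
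$Y_T=U(X_T)$. Here $Z=V_x\sigma'H$ before $\tau_0$ and $Z=0$ afterwards. Since $A\ge V_x/\beta$,
\eqref{phi} gives $|Z|\le\beta|\theta|$. In particular $Y$ stays finite, so $X$ does not reach
$0$ if $U(0)=-\infty$. Also $\sup_t|Y_t|\in L^{\exp}$. The strategy is therefore admissible, and
its utility is $Y_0=V(T,x)$. \ep

\begin{Corollary}\label{dual}
In Theorem \ref{hjb}, let $\delta=0$ and $U=\log$. The conjugate
$\tilde V(T,z)=\sup_{x>0}\{-e^{-V(T,x)/\beta}-xz\}$ is a classical solution on $(0,\infty)^2$ of
\[
\tilde V_T=\min_{\nu\in\R^d}\Big\{\tfrac12z^2|\theta+\sigma^{-1}\nu|^2\tilde V_{zz}+z\sup_{h\in K}(-h'\nu)\Big\}.
\]
When $K$ is an interval, this is the equation of the second example of \cite{mmm}, in reversed
time.
\end{Corollary}

\pf The function $J=-e^{-V/\beta}$ satisfies $J_T=J_x\Phi(A)$ with $A=-J_{xx}/J_x>0$. It is
negative and tends to $-\infty$ at $0$, so $J_x(T,\cdot)$ maps onto $(0,\infty)$. Hence
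$\tilde V\in C^{1,2}$ and $\tilde V_T=z\Phi(1/(z\tilde V_{zz}))$. By Fenchel duality,
$\Phi(A)=\min_\nu\{|\theta+\sigma^{-1}\nu|^2/(2A)+\sup_{h\in K}(-h'\nu)\}$. \ep

\section{Ambiguity Front and Long-Run Exponent}

We return to a general $m\ge0$, and we add two assumptions.

\smallskip\noindent
{\bf (H3)} $h'\sigma(f)\theta(f)>0$ for some $h\in K_\infty$ and $f\in\T$.

\noindent
{\bf (H4)} $\delta>0$, $U(0)=0$, and there is $\gamma\in(0,1]$ such that
$U(\lambda x)/U(x)\to\lambda^\gamma$ as $x\to\infty$, for all $\lambda>0$.

\smallskip\noindent
Any finite value of $U(0)$ can be reduced to $0$ by subtracting a constant.

Let $\Lc^h$ be the generator of $(X,F)$ when $H=h$, and let $\Lc^F$ be that of $F$. For
$g\in(0,1)$ and $\Psi(x,f)=x^ge^{v(f)}$, the condition $\max_{h\in K_\infty}\Lc^h\Psi=\rho\Psi$ is
the ergodic HJB equation of the classical power investor (compare \cite{gr}):
\begin{equation}\label{erg}
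\rho=\Lc^Fv+\tfrac12|a_1'\nabla v|^2+\tfrac12|a_2'\nabla v|^2
+g\max_{h\in K_\infty}\Big\{h'\sigma(\theta+a_1'\nabla v)-\frac{1-g}2|\sigma'h|^2\Big\}.
\end{equation}
This equation is uniformly elliptic on the torus. Its Hamiltonian is locally Lipschitz and lies
between $c|\nabla v|^2$ and $C(1+|\nabla v|^2)$. It is standard that it has a solution
$(\rho(g),v)\in\R\times C^2(\T)$, obtained by vanishing discount as in \cite{bs}. (The oscillation
of the discounted solutions is bounded by the weak Harnack inequality for $e^{\lambda v}$ with
$\lambda$ small, and the local maximum principle for $e^{\lambda v}$ with $\lambda$ large.)

The maximizer $\hat h(f)$ in \eqref{erg} is the \emph{long-run portfolio} of the utility $x^g$.
The process $e^{-\rho t}\Psi(X_t,F_t)$ is a supermartingale for every $K_\infty$-strategy, and a
martingale for $\hat H=\hat h(F)X$. Hence $\rho(g)=\lim_tt^{-1}\log\sup_HE[X_t^g]$, the supremum
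being over $K_\infty$-strategies, and $\rho$ is convex by H\"older's inequality. At a maximum of
$v$, \eqref{erg} gives $\rho(g)\le g\|\theta\|_\infty^2/(2-2g)$. Integrating \eqref{erg} against
the invariant law of $F$ gives $\rho(g)\ge0$. Equality would force $\nabla v=0$ and contradict
{\bf(H3)}. So $\rho$ is continuous and strictly increasing, with $\rho(0+)=0$, and \eqref{root}
has a unique root in $(0,\gamma)$.

\emph{From now on $g$ is this root}, and $\rho$, $v$, $\Psi$, $\hat h$ refer to it. We put
\[
s=\delta/\gamma,\qquad \kappa=k/\delta,\qquad x_T=U^{-1}(e^{\delta T}).
\]
Equation \eqref{root} reads $\delta=\rho+sg$. By regular variation, $x_{T+u}/x_T\to e^{su}$
locally uniformly in $u$. The value of the problem of reaching the goal $L$ is
\begin{equation}\label{goal}
\psi_L(x,f)=\sup_HE\big[e^{-\rho\tau_L+v(F_{\tau_L})};\ \tau_L<\infty\big],\qquad 0\le x\le L .
\end{equation}

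\begin{Lemma}\label{goallem}
Assume {\bf(H1)}--{\bf(H4)}. Then $\psi_L(Lx,f)\ge\Psi(x,f)$, with equality if $K$ is a cone. As
$L\to\infty$, $\psi_L(Lx,f)\to\Psi(x,f)$ uniformly on $[0,1]\times\T$.
\end{Lemma}

\pf The lower bound is attained by $\hat H$, because $\rho>0$. For a cone, the supermartingale
property gives equality. In general, $\Lc^h\Psi$ is a strictly concave quadratic function of $h$,
and $K/L\downarrow K_\infty$. By Dini's theorem,
\begin{equation}\label{dini}
\max_{h\in K/L}\Lc^h\Psi-\rho\Psi\to0\quad\text{locally uniformly on }(0,\infty)\times\T .
\end{equation}
It\^o's formula for $e^{-\rho t}\Psi(\eta+X_t/L,F_t)$ now gives
$\psi_L(Lx,f)\le\Psi(x+\eta,f)+o(1)/\rho$ for every $\eta>0$. \ep

The next lemma gives the shape of the value function near the front $x_T$.

\begin{Lemma}\label{front}
Assume {\bf(H1)}--{\bf(H4)}. As $T\to\infty$, $V(T,x_T\xi,f)$ converges to a limit $G(\xi,f)$,
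uniformly in $f$ and in bounded $\xi\ge0$. We have $\xi^\gamma\le G\le\xi^\gamma+\kappa$, and $G$
depends on $(U,K)$ only through $(\gamma,K_\infty)$.
\end{Lemma}

\pf The functions $U_T(y)=e^{-\delta T}U(x_Ty)$ converge to $y^\gamma$ uniformly on bounded sets,
and $V(T,x_T\xi,f)$ is the supremum of $\Ic[U_T(X_T)]$ over admissible $K/x_T$-strategies started
at $\xi$. For $\Lambda\ge\xi$, let $\Gamma^D_{t,\Lambda}(\xi,f)$ be the supremum of
$\Ic[X_t^\gamma]$ over $D$-strategies with $X\le\Lambda$. Apply Lemma \ref{basic}(i) and (iii) with
$\tau=t\wedge\tau_\Lambda$, and note that
$e^{-\delta\tau}\le\Lambda^{-\gamma}X_\tau^\gamma+e^{-\delta t}$. As $T\to\infty$, we obtain
\begin{equation}\label{sand}
\Gamma^{K_\infty}_{t,\Lambda}-o(1)\le V(T,x_T\xi,f)\le
(1+\kappa\Lambda^{-\gamma})\,\Gamma^{K/x_T}_{t,\Lambda}+\kappa e^{-\delta t}+o(1).
\end{equation}

We claim that $\Gamma^{K/x_T}_{t,\Lambda}\le\Gamma^{K_\infty}_{t,\Lambda}+o(1)$ uniformly. The
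limit directions of unbounded sequences in $K$ belong to $K_\infty$. So for each $\eta>0$ we have
$\mathrm{dist}(h,K_\infty)\le\eta|h|+C_\eta/x_T$ on $K/x_T$. Let $H$ be a $K/x_T$-strategy with
$X\le\Lambda$, so that $E_{P^0}\int_0^t|\sigma'H|^2du\le\Lambda^2$. Let $\tilde X$ be the wealth
generated by the projection of $H$ on $K_\infty$. Let $\tilde\tau$ be the minimum of $t$ and the
first time at which $\tilde X\in\{0,\Lambda\}$. On $\{\tilde\tau<t\}$ the sign of
$X_t-\tilde X_{\tilde\tau}$ is known at time $\tilde\tau$. Hence
\[
E_{P^0}|X_t-\tilde X_{\tilde\tau}|=E_{P^0}|X_{\tilde\tau}-\tilde X_{\tilde\tau}|
\le C\big(\eta\Lambda+\sqrt t\,C_\eta/x_T\big).
\]
The claim follows from \eqref{hold} and Lemma \ref{basic}(i).

Lemma \ref{basic}(iv) gives $U_T(\xi)\le V(T,x_T\xi,f)\le U_T(\xi)+\kappa$. Letting $t$ and
$\Lambda$ tend to infinity in \eqref{sand} proves the lemma, with
$G=\sup_{t,\Lambda}\Gamma^{K_\infty}_{t,\Lambda}$. \ep

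The dependence on the factor is controlled by the following Liouville property. It is trivial for
$m=0$, and it is proved in the Appendix.

\begin{Lemma}\label{liou}
Assume {\bf(H1)}--{\bf(H4)}. Let $b\ge0$, $L_n\to\infty$ and $K_\infty\subset D_n\subset K/L_n$. Let
$r_n>0$ be Borel functions on $(0,\infty)\times\T$, with $\Psi r_n$ concave in $x$. Suppose that
there are finite constants $r_-$ and $r_+$ such that $\inf_fr_n(x,f)\to r_-$ and
$\sup_fr_n(x,f)\to r_+$ for every $x>0$. Suppose also that for all $t>0$ and $\Lambda>1$, uniformly
on $[1/\Lambda,\Lambda]\times\T$,
\begin{equation}\label{as}
\Psi(x,f)r_n(x,f)-\sup_HE\big[e^{-\rho\tau}\Psi(X_\tau,F_\tau)\,r_n(e^{b\tau}X_\tau,F_\tau)\big]\to0 .
\end{equation}
Here $H$ ranges over $D_n$-strategies, and $\tau$ is the minimum of $t$ and the exit time of $X$
from $(1/\Lambda,\Lambda)$. Then $r_-=r_+$.
\end{Lemma}

\begin{Proposition}\label{tail}
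Assume {\bf(H1)}--{\bf(H4)}. There is $c_*\in(0,\infty)$ such that $G(\xi,f)/\Psi(\xi,f)\to c_*$ as
$\xi\to0$, uniformly in $f$.
\end{Proposition}

\pf By Lemma \ref{front} we may take $U(x)=x^\gamma$ and $K=K_\infty$, so that $x_T=e^{sT}$. Let
$\tau$ be a stopping rule such that $\tau$ and $\sup_{u\le\tau}X_u$ are bounded uniformly in $H$.
We let $T\to\infty$ in Proposition \ref{dpp} and use Lemma \ref{basic}(ii):
\begin{equation}\label{dppG}
\sup_HE\big[e^{-\delta\tau}\varphi(G(e^{s\tau}X_\tau,F_\tau))\big]\le G(\xi,f)\le
\sup_HE\big[e^{-\delta\tau}G(e^{s\tau}X_\tau,F_\tau)\big].
\end{equation}
Equation \eqref{root} enters through the identity
\begin{equation}\label{key}
e^{-\delta\tau}\Psi(e^{s\tau}X_\tau,F_\tau)=e^{-\rho\tau}\Psi(X_\tau,F_\tau).
\end{equation}
Put $r=G/\Psi$, and let $\underline r(\xi)$ and $\overline r(\xi)$ be its infimum and supremum in
$f$. Both are positive and finite. For $\xi<\xi_1$, let $\tau$ be the minimum of $t$ and the first
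time $u$ with $e^{su}X_u=\xi_1$. The event $\{\tau=t\}$ contributes $O(e^{-\delta t})$ to
\eqref{dppG} and to the expectation of \eqref{key}. Use the supermartingale property on the right
of \eqref{dppG} and the strategy $\hat H$ on the left, and let $t\to\infty$. With
$\bar G=\sup_fG(\xi_1,f)$, we get
\[
\frac{\varphi(\bar G)}{\bar G}\,\underline r(\xi_1)\le\underline r(\xi)\le\overline r(\xi)\le\overline r(\xi_1).
\]
So $\overline r$ has a finite limit at $0$, and $\bar G\to0$ as $\xi_1\to0$. Since $\varphi'(0)=1$,
$\underline r$ also has a limit at $0$, and this limit is positive. Let $\xi_n\to0$. By
\eqref{dppG}, \eqref{key} and scaling, $r_n(x,f)=r(\xi_nx,f)$ satisfies \eqref{as} with $b=s$ and
$D_n=K_\infty$. By Lemma \ref{liou}, the two limits agree. \ep

\section{Turnpike Theorem and Examples}

Given $x>0$ and $f$, a family $(H^T)$ of admissible strategies, with wealth processes $X^T$, is
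\emph{asymptotically optimal} if $\Ic[e^{-\delta T}U(X^T_T)]/V(T,x,f)\to1$ as $T\to\infty$. Such
families always exist, and a family of optimal strategies is one. We fix a point $f_0\in\T$.

\begin{Theorem}\label{main}
Assume {\bf(H1)}--{\bf(H4)}, and let $\beta\in(0,\infty)$. Let $g\in(0,\gamma)$ solve \eqref{root},
put $\rho=\rho(g)$, and define $\psi_L$ by \eqref{goal}.

(i) For $x>0$, $T^{-1}\log V(T,x,f)\to\rho-\delta$. Uniformly on bounded subsets of
$[0,\infty)\times\T$,
\[
\lim_{T\to\infty}\frac{V(T,x,f)}{V(T,1,f_0)}=\lim_{L\to\infty}\frac{\psi_L(x,f)}{\psi_L(1,f_0)}=:\psi(x,f).
\]

(ii) For each $x>0$ and $f$, there is a unique strategy $H^\infty$ whose wealth satisfies
\begin{equation}\label{mart}
E\big[e^{-\rho\tau}\psi(X^\infty_\tau,F_\tau)\big]=\psi(x,f)
\end{equation}
for every bounded stopping time $\tau$ up to which $X^\infty$ is bounded. For every asymptotically
optimal family and every $t>0$,
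\begin{equation}\label{conv}
\sup_{u\le t}|X^T_u-X^\infty_u|+\int_0^t|H^T_u-H^\infty_u|^2du\to0\quad\text{in probability as }T\to\infty .
\end{equation}
The strategy $H^\infty$ does not depend on $\beta$, and it depends on $(U,\delta)$ only through $g$.

(iii) If $K$ is a cone, then $H^\infty=\hat h(F)X^\infty$, where $\hat h$ is the long-run portfolio
of the utility $x^g$.

(iv) If $m=0$, then $H^\infty=\Pi(A_\infty(X^\infty))$, where $A_\infty(x)$ is determined by
\begin{equation}\label{expl}
x=\int_{A_\infty(x)}^\infty\frac{|\sigma'\Pi(a)|^2}{2(\rho+a\Phi(a))}\,da .
\end{equation}
\end{Theorem}

The proof carries Proposition \ref{tail} from the front down to bounded wealth. Below the front,
ambiguity costs only a factor close to one, however long the period. Indeed, let $\tau\le T$ be a
stopping rule up to which $X$ is bounded, and suppose that $V(T-\tau,X_\tau,F_\tau)\le\eta<\beta$
for all $H$. Then Proposition \ref{dpp} and Lemma \ref{basic}(ii) give
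\begin{equation}\label{lin}
(1-\eta/\beta)\sup_HE\big[w(T-\tau,X_\tau,F_\tau)\big]\le w(T,x,f)\le\sup_HE\big[w(T-\tau,X_\tau,F_\tau)\big].
\end{equation}

\begin{Lemma}\label{ratio}
Assume {\bf(H1)}--{\bf(H4)}. For all $t,x_0,\eta>0$, there is $\xi>0$ with the following property.
If $T$ is large enough, $|u|\le t$ and $x_0\le x\le\xi x_T$, then for all $f$,
\[
V(T+u,x,f)\le\eta\qquad\text{and}\qquad\Big|\frac{e^{-\rho u}w(T+u,x,f)}{w(T,x,f)}-1\Big|\le\eta .
\]
\end{Lemma}

\pf
\step{First step} We show that $\inf_fw(T,x_0,f)\to\infty$. Use $\hat H$ and
$\tau=t'\wedge\tau_L$ in Proposition \ref{dpp}. By Lemma \ref{basic}(ii) and (iv),
$w(T,x_0,f)\ge U(L)P(\tau_L\le t')-o(1)$. For large $t'$, the martingale property of
$e^{-\rho u}\Psi(X_u,F_u)$ gives $P(\tau_L\le t')\ge c(x_0/L)^g$, with $c>0$ independent of $L$ and
$f$. Finally $U(L)L^{-g}\to\infty$, because $g<\gamma$.

\step{Second step} Put
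\[
w^u(T,x,f)=e^{-\rho u}w(T+u,x,f)=e^{\delta T}e^{sgu}V(T+u,x,f).
\]
By Lemma \ref{front}, $e^{-\delta T}w^u(T,\xi x_T,f)\to e^{sgu}G(\xi e^{-su},f)$, uniformly in $f$
and $|u|\le t$. By Proposition \ref{tail}, this limit is equivalent to $c_*\Psi(\xi,f)$ as
$\xi\to0$, which does not depend on $u$. Given $\eta'<\beta$, we can thus choose $\xi$ and $T_0>t$
such that, for $T'\ge T_0$ and $|u|,|u'|\le t$,
\[
V(T'+u,\xi x_{T'},f)\le\eta',\qquad w^u(T',\xi x_{T'},f)\le(1+\eta')\,w^{u'}(T',\xi x_{T'},f).
\]
Let $\tau$ be the minimum of $T-T_0$ and the first time $t'$ with $X_{t'}=\xi x_{T-t'}$. At the
point $(T-\tau,X_\tau,F_\tau)$ we have $w^u\le(1+\eta')w^{u'}+C$, where $C$ bounds
$w^u(T_0,\xi x_{T_0},\cdot)$. Apply \eqref{lin} at the horizons $T+u$ and $T+u'$, with this same
rule $\tau$. For $x\le\xi x_T$,
\[
w^u(T,x,f)\le\frac{1+\eta'}{1-\eta'/\beta}\,w^{u'}(T,x,f)+C .
\]
The constant $C$ does not depend on $T$, so it is negligible by the first step. We take $u=0$ or
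$u'=0$, and $\eta'$ small. \ep

Let $\underline w(T,x)$ and $\overline w(T,x)$ be the infimum and the supremum of
$e^{-v(f)}w(T,x,f)$ in $f$, and put $\Omega=\overline w/\underline w$.

\begin{Lemma}\label{osc}
Assume {\bf(H1)}--{\bf(H4)}. If $T\to\infty$, $L\ge1$ and $L/x_T\to0$, then uniformly on
$[0,L]\times\T$,
\begin{equation}\label{two}
\underline w(T,L)\big(\psi_L(x,f)-o(1)\big)\le w(T,x,f)\le\overline w(T,L)\big(\psi_L(x,f)+o(1)\big).
\end{equation}
Moreover, $\Omega_L:=\limsup_{T\to\infty}\Omega(T,L)$ tends to $1$ as $L\to\infty$.
\end{Lemma}

\pf
\step{First step} Use \eqref{lin} with $\tau=t\wedge\tau_L$. By Lemma \ref{ratio}, $\eta$ can be
taken to be $o(1)$, and $w(T-\tau,L,F_\tau)=(1+o(1))e^{-\rho\tau}w(T,L,F_\tau)$. The event
$\{\tau_L>t\}$ contributes at most $Ce^{-\rho t}$ to \eqref{goal}. Its contribution to \eqref{lin}
lies between $0$ and $Ce^{-\rho t}\,\overline w(T,L)$. Since $t$ is arbitrary, \eqref{two} follows.

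\step{Second step} Suppose that $\Omega_L$ does not tend to $1$. Then there are $\eta>0$,
$L_n\to\infty$ and $T_n\to\infty$ such that $L_n/x_{T_n}\to0$ and $\Omega(T_n,L_n)>1+\eta$. By Lemma
\ref{front} and Proposition \ref{tail}, there is $\xi>0$ such that, for each $\xi'\in(0,\xi)$,
$\Omega(T,\cdot)<1+\eta$ on $[\xi'x_T,\xi x_T]$ when $T$ is large. By concavity, $\Omega(T,\cdot)$
is continuous. Let $z_n$ be the largest point of $[L_n,\xi x_{T_n}]$ at which
$\Omega(T_n,z_n)=1+\eta$. Then $z_n\to\infty$ and $z_n/x_{T_n}\to0$.

Fix $y\ge1$, and omit $T_n$ from the notation. For large $n$ we have $\Omega(yz_n)\le1+\eta$. Apply
\eqref{two} with $L=yz_n$ and $x=z_n$, together with Lemma \ref{goallem}:
\[
(1+\eta)\underline w(z_n)=\overline w(z_n)\le(1+o(1))\frac{\overline w(yz_n)}{y^g}
\le(1+\eta+o(1))\frac{\underline w(yz_n)}{y^g}\le(1+\eta+o(1))\,\underline w(z_n).
\]
Hence $\underline w(yz_n)/(y^g\underline w(z_n))\to1$ and
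$\overline w(yz_n)/(y^g\underline w(z_n))\to1+\eta$. Since $w$ is monotone in $x$, both limits are
locally uniform in $y\ge1$. Choose $y_n\to\infty$ so slowly that they are uniform on $[1,y_n^2]$
and that $y_n^2z_n/x_{T_n}\to0$. Put
\[
r_n(x,f)=\frac{w(T_n,y_nz_nx,f)}{y_n^g\,\underline w(z_n)\,\Psi(x,f)} .
\]
By \eqref{lin} and Lemma \ref{ratio}, these functions satisfy \eqref{as} with $b=0$ and
$D_n=K/(y_nz_n)$. They have $r_-=1$ and $r_+=1+\eta$, which contradicts Lemma \ref{liou}. \ep

\noindent{\bf Proof of Theorem \ref{main}.}
\step{First step} We prove (i). The growth rate follows from Lemma \ref{ratio}. Fix a large $L$.
By \eqref{two}, up to an error that vanishes uniformly on $[0,L]\times\T$ as $T\to\infty$, the
ratio $w(T,x,f)/w(T,1,f_0)$ lies within a factor $\Omega_L$ of $\psi_L(x,f)/\psi_L(1,f_0)$. Since
$\Omega_L\to1$, both families converge uniformly on bounded sets, to the same limit $\psi$. This
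limit is continuous, concave and nondecreasing in $x$. It lies within the factor $\Omega_L$ of
$\psi_L/\psi_L(1,f_0)$ on $[0,L]\times\T$. So Lemma \ref{goallem} gives
\begin{equation}\label{rv}
\psi_L(1,f_0)\,\psi(Lx,f)\to\Psi(x,f)\quad\text{uniformly on }[0,1]\times\T .
\end{equation}
By Lemma \ref{ratio}, $w(T-u,x,f)/w(T,1,f_0)\to e^{-\rho u}\psi(x,f)$ uniformly for bounded $u$ and
$x$. We can thus pass to the limit in Proposition \ref{dpp}, using Lemma \ref{basic}(ii). Fix $t$
and $L$, and consider stopping times $\tau\le t$ up to which the wealth is at most $L$. For every
strategy,
\begin{equation}\label{super}
E\big[e^{-\rho\tau}\psi(X_\tau,F_\tau)\big]\le\psi(x,f).
\end{equation}
For an asymptotically optimal family, uniformly in such $\tau$,
\begin{equation}\label{near}
E\big[e^{-\rho\tau}\psi(X^T_\tau,F_\tau)\big]\to\psi(x,f).
\end{equation}

\step{Second step} We prove that $\psi$ is strictly concave. The mean
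$\mathfrak m(y_1,y_2)=\big((y_1^{1/g}+y_2^{1/g})/2\big)^g$ is convex, increasing and homogeneous of
degree one. Let $X^1$ and $X^2$ be the wealth processes of asymptotically optimal families started
at $x_1$ and $x_2$. Their average $\bar X$ is the wealth of a strategy, because $K$ is convex. Let
$\tau$ be the minimum of $t$ and the first time at which $X^1\vee X^2=L$. On $\{\tau<t\}$,
\eqref{rv} gives
\[
\psi(\bar X_\tau,F_\tau)\ge(1-\eta_L)\,\mathfrak m\big(\psi(X^1_\tau,F_\tau),\psi(X^2_\tau,F_\tau)\big),
\qquad\eta_L\to0 .
\]
Multiply by $e^{-\rho\tau}$ and take expectations. By \eqref{super}, Jensen's inequality and
\eqref{near},
\[
\psi\big(\tfrac{x_1+x_2}2,f\big)\ge(1-\eta_L)\,\mathfrak m\big(\psi(x_1,f),\psi(x_2,f)\big)-C_Le^{-\rho t}.
\]
Let $t\to\infty$, then $L\to\infty$. On bounded sets,
$\mathfrak m(y_1,y_2)\ge(y_1+y_2)/2+c(y_1-y_2)^2$ with $c>0$. By concavity and \eqref{rv}, the slope
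of $\psi(\cdot,f)$ on $[0,L]$ has a positive lower bound independent of $f$. Hence there is $c_L>0$
such that
\begin{equation}\label{strict}
\psi\big(\tfrac{x_1+x_2}2,f\big)\ge\tfrac12\psi(x_1,f)+\tfrac12\psi(x_2,f)+c_L(x_1-x_2)^2,
\qquad x_1,x_2\in[0,L].
\end{equation}

\step{Third step} We prove (ii). Let $\tau$ be the minimum of $t$ and the first time at which
$X^T\vee X^{T'}=L$. Apply \eqref{super} to the average of the two strategies, and \eqref{near} to
each of them. By \eqref{strict}, $E[(X^T_\tau-X^{T'}_\tau)^2]\to0$ as $T,T'\to\infty$. These
variables are bounded, so the same holds under $P^0$. By It\^o's isometry,
\[
E_{P^0}\int_0^\tau|\sigma'(H^T_u-H^{T'}_u)|^2du\to0 .
\]
Moreover $P^0(\tau<t)\le2x/L$, and $L$ is arbitrary. So $(H^T)$ is Cauchy in probability in
$L^2[0,t]$, for every $t$. Its limit $H^\infty$ is a strategy because $K$ is closed, and
\eqref{conv} holds. If $X^\infty\le L$ up to a bounded stopping time, we stop $X^T$ also at the
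level $L+1$, and \eqref{near} gives \eqref{mart} in the limit. Any strategy that satisfies
\eqref{mart} can replace $H^{T'}$ in this argument, which proves uniqueness. Finally, $\psi_L$ and
$\rho$ are defined in terms of the market, $K$ and $g$ alone.

\step{Fourth step} If $K$ is a cone, $\psi$ is a multiple of $\Psi$ by Lemma \ref{goallem}, and
$\hat H$ satisfies \eqref{mart}. This proves (iii).

Let $m=0$. By \eqref{phi}, the integrand in \eqref{expl} equals $-\Phi'(a)/(\rho+a\Phi(a))$, and it
is of exact order $a^{-2}$ at infinity. The integral diverges at $0$, since {\bf(H3)} gives
$\Phi(0+)=\infty$. So $A_\infty$ is well defined and $C^1$ on $(0,\infty)$. The feedback
$\Pi(A_\infty(x))$ is locally Lipschitz and is $O(x)$ at $0$, so it generates a positive wealth
process. The function $c=\Phi(A_\infty)$ is also $O(x)$ at $0$, and it satisfies
$c'=\rho+cA_\infty$. Put $\hat\psi(x)=\exp\int_1^x(\rho/c)\,dy$. Then $\hat\psi(0+)=0$,
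$-\hat\psi''/\hat\psi'=A_\infty$, and
\[
\max_{h\in K}\Lc^h\hat\psi=\hat\psi'\,\Phi(A_\infty)=\rho\hat\psi,
\]
with maximizer $\Pi(A_\infty)$. By It\^o's formula, $\psi_L$ is a multiple of $\hat\psi$, so
$\psi=\hat\psi$, and the feedback satisfies \eqref{mart}. This proves (iv). \ep

In the examples, $m=0$, $\delta>0$, and $\vartheta>0$ is the length of the projection of $\theta$ on
$\sigma'K_\infty$. Then $\rho(g)=\vartheta^2g/(2-2g)$, and optimal strategies exist by Theorem
\ref{hjb}.

\begin{Example}\rm
\underline{Conic constraints}: Let $K$ be a cone, as in an incomplete market or under a ban on short
sales. The growth optimal proportions are $\Pi(1)$. Under {\bf(H4)}, Theorem \ref{main} gives
$H^\infty=y\,\Pi(1)X^\infty$, where $y=1/(1-g)$ is the root in $(1,\infty)$ of
\[
\frac{\vartheta^2}2\,y(y-1)=\delta\Big(1-\frac{1-\gamma}\gamma(y-1)\Big).
\]
For $\gamma=1/2$, $\vartheta=0.4$ and $\delta=0.02$, this is $y=(3+\sqrt{41})/8\approx1.18$. For the
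risk-neutral investor $U(x)=x$, it is $y=\frac12\big(1+\sqrt{1+8\delta/\vartheta^2}\big)$.

Now let $U(x)=x^\gamma$ with $\gamma<1$, fix $T$, and let $\beta\to\infty$. Apply Lemma
\ref{basic}(ii) to the robust optimal strategy, and to Merton's strategy stopped at a high level. It
shows that the robust optimal strategies form a maximizing family for Merton's problem. By the
midpoint argument of the third step, they converge to Merton's rule, for which $y=1/(1-\gamma)$.
Since $g<\gamma$, the limits $\beta\to\infty$ and $T\to\infty$ do not commute.
\end{Example}

\begin{Example}\rm
\underline{A position limit}: Let $d=2$, $\sigma=I$, $\theta_1,\theta_2>0$ and
$K=\R\times[-\ell,\ell]$, so that $\vartheta=\theta_1$. Under {\bf(H4)}, formula \eqref{expl} gives
the position $(1+2\rho/|\theta|^2)\,x\,\theta$ at wealth $x$, as long as its second coordinate is at
most $\ell$. For larger $x$ the second position equals $\ell$. The first position is equivalent to
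$\theta_1x/(1-g)$ as $x\to\infty$.
\end{Example}

\begin{Example}\rm
\underline{Risk aversion at least one}: Let $K$ be a cone. For $U=\log$, scaling gives
$w(T,x)=\log x+w(T,1)$. By Theorem \ref{hjb}, $H_t=\Pi(1)X_t/(1+\eps(T-t))$, which converges to
Merton's rule.

Let $U(x)=-x^\gamma$ with $\gamma<0$, and put $\rho_0=\vartheta^2\gamma/(2-2\gamma)$. Let $X^\circ$ be
Merton's wealth started at $x-\eta$. By Lemma \ref{basic}(ii),
\[
E\big[\varphi(U(\eta+X^\circ_T))\big]\le w(T,x)\le-x^\gamma e^{\rho_0T}.
\]
The ratio $\varphi(U(\eta+z))/U(z)$ is bounded and tends to $1$ as $z\to\infty$. Under the
probability with density proportional to $(X_T^\circ)^\gamma$, the process $\log X^\circ$ has the
positive drift $\vartheta^2/(2(1-\gamma)^2)$. So the left side is equivalent to
$-(x-\eta)^\gamma e^{\rho_0T}$, and $e^{-\rho_0T}w(T,x)\to-x^\gamma$ locally uniformly. We repeat the
third step with $\psi=-x^\gamma$ and $\rho=\rho_0$, comparing with Merton's strategy and stopping on
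exit from $(1/L,L)$. The optimal strategies converge to Merton's rule. Thus, among isoelastic
utilities in this market, the turnpike is anomalous exactly when the relative risk aversion is below
one.
\end{Example}

\section{Appendix}

\subsection{Proof of Proposition \ref{dpp}}

Let $\chi_n(x)=n\min(x-1/n,\,n-x)^+$. For $x\in[1/n,n]$, let $V_n=e^{-\delta T}w_n$ be the value over
strategies with $|H|\le\chi_n(X)$. Their wealth stays in $[1/n,n]$. The constraint is jointly convex
in $(X,H)$, so $V_n$ is concave in $x$. It increases with $n$.

These strategies are exactly the projections on $K$ of $\chi_n(X)u$, with controls $|u|\le1$. So the
state equation has Lipschitz coefficients and a compact control set. For a bounded terminal value,
$N=e^{-Y/\beta}$ stays between positive constants and solves
$dN=\delta N\log N\,dt+\tilde Z'dW$. This BSDE has a Lipschitz driver on the range of $N$. The theory
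of controlled forward-backward systems with Lipschitz data \cite{peng,bl} therefore applies. It
states that $V_n$ is continuous, that it is a viscosity solution of its HJB equation, and that it
satisfies dynamic programming. In particular, if $Y$ is the utility process of such a strategy,
\begin{equation}\label{dppn}
Y_\tau\le V_n(T-\tau,X_\tau,F_\tau),\qquad
\Ic\big[e^{-\delta\tau}V_n(T-\tau,X_\tau,F_\tau)\big]\le V_n(T,x,f).
\end{equation}
These inequalities extend from deterministic times to stopping times by discretization and
continuity.

Let $H$ be any strategy started at $x$, and let $\eta>0$. Start from $x+\eta$, use
$H\mathbf 1_{\{|H|\le j\}}$, and stop when the wealth leaves $(\eta/2,j)$. For fixed $j$, this
strategy is allowed for $V_n$ when $n$ is large. As $j\to\infty$, its wealth $X^j$ converges to
$X+\eta$, uniformly on $[0,T]$ in probability.

Suppose that $H$ is admissible, and write $Y(\zeta)$ for the solution of \eqref{bsde}. By stability
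of the equation for $N$, $Y_\tau(U(X^j_T)\wedge R)$ converges in probability to
$Y_\tau(U(X_T+\eta)\wedge R)$, which is at least $Y_\tau(U(X_T)\wedge R)$. As $R\to\infty$, the last
variable increases to $Y_\tau(U(X_T))$, by the monotone continuity of \eqref{bsde} in its terminal
value \cite[Proposition 3.2]{fmm}. With $V_\infty=\lim_nV_n\le V$, the first inequality in
\eqref{dppn} gives
\[
Y_\tau(U(X_T))\le V_\infty(T-\tau,X_\tau+\eta,F_\tau).
\]
Take $\tau=0$ and let $\eta\to0$. Since $V_\infty$ is concave in $x$, we get $V_\infty=V$. In
particular $V$ is Borel. For a general $\tau$, we get $Y_\tau\le V(T-\tau,X_\tau,F_\tau)$, which
yields the second claim of the proposition. For the first claim, apply the second inequality in
\eqref{dppn} to $X^j$. Let $n\to\infty$, then $j\to\infty$ after truncating the payoff from above,
and then $\eta\to0$. Lemma \ref{basic}(i) justifies these limits. \ep

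\subsection{Proof of Lemma \ref{liou}}

By concavity, the $r_n$ are locally Lipschitz in $x$, uniformly in $f$ and in large $n$. So the
convergences to $r_-$ and $r_+$ are locally uniform. Put $d_n=r_n-r_-$. Locally uniformly in $x$,
$-o(1)\le d_n\le r_++o(1)$. Let $(P_t)$ be the semigroup of $F$ and $\pi$ its invariant law. By
{\bf(H1)}, both have smooth positive densities.

\step{First step} Fix $x>0$, $f'\in\T$ and a small $\eta>0$, and take $\Lambda$ large. We find points
$f_n'$ within $\eta$ of $f'$ such that $\limsup_nd_n(x,f_n')\le C\eta$.

Start $\hat H$ from any point $(x,f)$, and consider the event
\[
B=\{\tau=t,\ |e^{bt}X_t-x|<\eta,\ \mathrm{dist}(F_t,f')<\eta\}.
\]
Choose $\Delta\in[0,1)^m$ with $f+\Delta=f'$ in $\T$, and give $W^2$ the drift
$a_2(F)^{-1}\Delta/t$ on $[0,t]$ by Girsanov's theorem. Under the new measure, $W^1$ is still a
Brownian motion. Hence $\mathrm{dist}(F_t,f')$ and $\sup_{u\le t}|\log(X_u/x)|$ are $O(\sqrt t)$ in
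$L^2$. For small $t$, the event $B$ has new probability at least $1/2$. For this $t$ the density is
bounded in $L^2$, so $P(B)\ge c>0$, uniformly in $f$.

Now choose $f_n$ with $d_n(x,f_n)\to0$, and start from $(x,f_n)$. Since
$E[e^{-\rho\tau}\Psi(X_\tau,F_\tau)]=\Psi(x,f_n)$, \eqref{as} gives
\[
E\big[e^{-\rho\tau}\Psi(X_\tau,F_\tau)\,d_n(e^{b\tau}X_\tau,F_\tau)\big]\le o(1).
\]
As $d_n\ge-o(1)$, some outcome in $B$ satisfies $d_n(e^{bt}X_t,F_t)\le o(1)$. We let $f_n'$ be the
value of $F_t$ at this outcome, and we use the Lipschitz bound in $x$.

\step{Second step} We show that $d_n(x,\cdot)\to0$ in $L^1(\pi)$. For any $t\in(0,1]$, use
\eqref{as} at $(x,f_n')$ with $H=0$:
\[
e^{-\rho t}P_t\big[e^vr_n(e^{bt}x,\cdot)\big](f_n')\le e^{v(f_n')}r_n(x,f_n')+o(1).
\]
We have $e^{-\rho t}P_te^v=e^v+O(t)$ and $r_n(e^{bt}x,\cdot)=r_n(x,\cdot)+O(t)$. Hence
$\limsup_nP_t[d_n(x,\cdot)](f_n')\le C(\eta+t)$, with $C$ independent of $\eta$, $t$ and $f'$. For
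fixed $t$, the functions $P_t[d_n(x,\cdot)]$ are equicontinuous. Letting $\eta\to0$, we obtain
$\limsup_nP_t[d_n(x,\cdot)](f')\le Ct$ for every $f'$. Integration against $\pi$ gives
$\limsup_n\int d_n(x,\cdot)\,d\pi\le Ct$, and $t$ is arbitrary. This proves the claim. By the
Lipschitz bound, $\sup_{x\in J}|d_n(x,\cdot)|\to0$ in $L^1(\pi)$ for each compact
$J\subset(0,\infty)$.

\step{Third step} Use \eqref{as} at $(1,f)$ with $t=1$, and write $r_n=r_-+d_n$. The following
estimates are uniform in $H$ and $f$. By \eqref{dini},
$E[e^{-\rho\tau}\Psi(X_\tau,F_\tau)]\le\Psi(1,f)+o(1)$. The contribution of $d_n$ on $\{\tau=1\}$
tends to $0$ by the second step, because $F_1$ has a bounded density. On $\{\tau<1\}$, the wealth
$X_\tau$ equals $1/\Lambda$ or $\Lambda$. By \eqref{hold} with $p\in(g,1)$, the contribution of $d_n$
there is at most $C(\Lambda^{-g}+\Lambda^{g-p})+o(1)$. Taking the supremum in $f$, we find
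\[
r_+\le r_-+C(\Lambda^{-g}+\Lambda^{g-p}).
\]
The constant $C$ does not depend on $\Lambda$, so $r_+=r_-$. \ep

\end{document}
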